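# Distributional Soft Value Iteration: A Short Proof of Convergence by Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ma, Chen, Xia, Yang, Zhao and Zhou that the iterates of the distributional soft Bellman optimality operator converge to the soft return distribution of the optimal policy. The $k$-th iterate is the return of an agent that plays the first $k$ softmax policies in reverse order. This agent can copy the optimal agent until a biased coin shows tails, so the two returns can be compared term by term. No contraction on distributions, divergence inequality or error recursion is needed. The proof covers general state and action spaces and unbounded rewards. It also gives the rate $\gamma^{k/p}$ in the supremum $p$-Wasserstein metric for $1<p<\infty$, which is best possible.

## 1 Introduction

Distributional reinforcement learning (RL) runs dynamic programming on the law of the return. For a fixed policy, the update is a contraction. Control is harder, because the greedy policy can keep switching between actions whose returns have equal means and different laws. The iterates then need not converge (Bellemare et al., 2017), although in a finite problem they do when the optimal policy is unique (Bellemare et al., 2023, Chapter 7).

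*Maximum entropy* RL replaces the greedy policy with a softmax policy, which depends continuously on the action values (Nachum et al., 2017; Haarnoja et al., 2018). In their paper on Distributional Soft Actor-Critic, Ma et al. (2025, Theorem 1) show that this restores convergence in the control setting. Their proof is written for finitely many actions and bounded returns. It splits the error of one update into three terms. The term due to the change of policy is passed from Wasserstein distance to total variation, then to KL divergence, then to action values. A recursion finishes the argument.

Jhaveri et al. (2025, Theorem 4.5) independently obtain convergence for a closely related operator, with continuous actions, bounded rewards and an error of order $k\gamma^{k/p}$. Their analysis also builds on the contraction of the evaluation operator, together with convexity of the Wasserstein distance and total variation estimates. More recently, Wang et al. (2026) treat fixed-policy evaluation in the Cramér metric.

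Both control proofs study how one update moves a distribution. Yet each iterate is itself the return of an agent. *Can we compare that agent with the optimal agent directly?* Doing so takes only a union bound and Minkowski's inequality.

### 1.1 Our Contributions

First, we prove the convergence theorem by a single coupling of two trajectories. The only preliminary is the classical convergence of soft value iteration for the means, whose brief proof we include.

Second, the same argument handles continuous actions and assumes only bounded $p$-th moments. For $p>1$ it gives an error of order $\gamma^{k/p}$, without the factor $k$. A four-state example shows that this order is optimal.

The devices we combine are known. Bellemare et al. (2017) relate control iterates to returns of nonstationary policies. Reading a lower bound on a density as a coin toss goes back to Doeblin. In RL, Kakade and Langford (2002) and Schulman et al. (2015) use mixture policies and couplings to compare expected returns. Our contribution is to show that these devices replace the whole distributional part of the earlier proofs.

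## 2 Background

Consider a Markov decision process (MDP) with measurable state and action spaces $\mathcal S,\mathcal A$ and discount factor $\gamma\in(0,1)$. Given $(s,a)$, a probability kernel produces a reward $R(s,a)$ and a next state $s'$, which may be dependent. A policy $\pi(a\mid s)$ is a jointly measurable probability density with respect to a finite nonzero measure $\nu$ on $\mathcal A$. Examples are counting measure on a finite set and Lebesgue measure on a box. Finiteness of $\nu$ is necessary for a bounded function to have a softmax.

Fix $p\in[1,\infty)$ and write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Let $\mathcal Z$ be the set of measurable families of laws $Z(s,a)$ on $\mathbb R$ with
$$m(Z):=\sup_{s,a}\|Z(s,a)\|_p<\infty .$$
We assume $m(R)<\infty$. Bounded rewards and returns satisfy these conditions for every $p$.

### 2.1 Maximum Entropy Reinforcement Learning

Fix a temperature $\alpha>0$. For a bounded measurable function $Q$, put
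$$V_Q(s)=\alpha\log\int e^{Q(s,a)/\alpha}\,\nu(da),\qquad \alpha\log\pi_Q(a\mid s)=Q(s,a)-V_Q(s). \tag{1}$$
Thus $\pi_Q$ is the softmax policy of $Q$, and $\log\pi_Q$ is bounded. The map $Q\mapsto V_Q$ is monotone and satisfies $V_{Q+c}=V_Q+c$ for constants $c$. Hence
$$\|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty. \tag{2}$$
The *soft Bellman optimality operator* $\mathcal T_S^*Q(s,a)=\mathbb E[R(s,a)+\gamma V_Q(s')]$ is therefore a $\gamma$-contraction on bounded measurable functions. Its fixed point $Q^*$ gives the optimal policy $\pi^*:=\pi_{Q^*}$ (Nachum et al., 2017). We use only this formula for $\pi^*$.

### 2.2 Distributional Reinforcement Learning

The $p$-Wasserstein distance $d_p$ between two laws is the infimum of $\|X-Y\|_p$ over all pairs $(X,Y)$ with those marginals. On the real line this equals the $L^p$ distance between quantile functions (Villani, 2003, Section 2.2), the form used by Ma et al. We write $\bar d_p(Z,Z')=\sup_{s,a}d_p(Z(s,a),Z'(s,a))$.

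The *distributional soft Bellman optimality operator* is
$$\mathcal T_{DS}^*Z(s,a)\overset{D}{=}R(s,a)+\gamma\bigl(Z(s',a')-\alpha\log\pi_Q(a'\mid s')\bigr),\qquad Q=\mathbb E Z,\quad a'\sim\pi_Q(\cdot\mid s'), \tag{3}$$
where $a'$ and then $Z(s',a')$ are drawn with fresh randomness. Since $\log\pi_Q$ is bounded, this operator maps $\mathcal Z$ into itself.

The *optimal agent* starts at $(s_0^*,a_0^*)=(s_0,a_0)$, plays $a_t^*\sim\pi^*(\cdot\mid s_t^*)$ for $t\ge1$, and receives rewards $R_t^*$. Its soft return defines $Z^*$:
$$Z^*(s_0,a_0)\overset{D}{=}\sum_{t\ge0}\gamma^t x_t^*,\qquad x_0^*=R_0^*,\qquad x_t^*=R_t^*-\alpha\log\pi^*(a_t^*\mid s_t^*)\quad(t\ge1). \tag{4}$$
The terms $x_t^*$ are bounded in $L^p$, so the series converges and $Z^*\in\mathcal Z$.

## 3 Distributional Soft Value Iteration

This section states the results, describes the coupling and compares it with the original argument. Complete proofs are in Appendix A. Throughout, $Z_0\in\mathcal Z$ is arbitrary and
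$$Z_{k+1}=\mathcal T_{DS}^*Z_k,\qquad Q_k=\mathbb EZ_k,\qquad \pi_k=\pi_{Q_k},\qquad \varepsilon_k=\frac{2\gamma^k}{\alpha}\|Q_0-Q^*\|_\infty .$$

### 3.1 Convergence by Coupling

We begin with a standard estimate on the policies (see, for example, Cen et al., 2022) and rewrite it as a mixture.

**Lemma 1 (Softmax Policies as Mixtures).** *For every $k$ we have $\|\log\pi_k-\log\pi^*\|_\infty\le\varepsilon_k$. Consequently, there is a policy $\rho_k$ such that*
$$\pi_k=e^{-\varepsilon_k}\pi^*+(1-e^{-\varepsilon_k})\rho_k. \tag{5}$$

To play $\pi_k$, an agent can therefore toss a coin and, on heads, do what the optimal agent does. The bias of the coin does not depend on the state.

The iterate $Z_k$ is the return of a *countdown agent*, which plays $\pi_{k-1},\pi_{k-2},\dots,\pi_0$ in that order. Its most accurate policies come first, so it is likely to copy the optimal agent for a long time. What happens afterwards is heavily discounted.

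**Theorem 1 (Convergence in the Control Setting; Ma et al., 2025).** *For every $p\in[1,\infty)$ and $Z_0\in\mathcal Z$, we have $\bar d_p(Z_k,Z^*)\to0$ as $k\to\infty$.*

The proof does not assume that $Z^*$ is a fixed point. That follows afterwards. The means $Q_k$ converge both to $\mathbb EZ^*$ and to $Q^*$, so the softmax policy of $Z^*$ is $\pi^*$. Splitting off the first step in (4) then gives $\mathcal T_{DS}^*Z^*=Z^*$. By Theorem 1, there is no other fixed point in $\mathcal Z$.

The table shows what becomes of each part of the original proof.

| Proof of Ma et al. | Present proof |
|---|---|
| Convergence of $Q_k$ and $\log\pi_k$ | Kept (Lemma 1) |
| Four Wasserstein inequalities, including the partition lemma | One use of $d_p\le\Vert X-Y\Vert_p$ |
| Contraction of the evaluation operator; fixed-point property of $Z^*$ | Not needed |
| KL lemma, Pinsker's inequality, and a lemma bounding $d_p$ by total variation | A union bound on coin tosses |
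| Three-term decomposition and a two-index recursion | Minkowski's inequality for one series |

### 3.2 Rate of Convergence

The estimates in the proof involve the constant
$$M=\max\{m(R),m(Z_0)\}+\alpha\bigl(\|\log\pi^*\|_\infty+\varepsilon_0\bigr). \tag{6}$$
Summing them explicitly gives a rate.

**Proposition 1 (Rate).** *Let $K=2M\bigl(1+(\varepsilon_0/(1-\gamma))^{1/p}\bigr)$. For $k\ge1$,*
$$\bar d_p(Z_k,Z^*)\le\begin{cases}\dfrac{K}{1-\gamma^{1-1/p}}\,\gamma^{k/p},&1<p<\infty,\\[2ex] K\Bigl(k+\dfrac1{1-\gamma}\Bigr)\gamma^k,&p=1.\end{cases}$$

## 4 Toy Example

A small MDP shows the limits of these results. Take $\alpha=1$ and $\mathcal A=\{0,1\}$, with $\nu$ the uniform probability measure. There are four states $u,v,w_0,w_1$. Both actions lead from $u$ to $v$. At $v$, action $a$ leads to the absorbing state $w_a$ and pays $a\sigma$, where $\sigma$ is a fair random sign. All other rewards are zero. Let $Z_0$ equal $1$ at $w_1$ and $0$ elsewhere.

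**Proposition 2 (Sharpness).** *In this example, for all $k\ge1$ and $p\in[1,\infty)$,*
$$\bar d_p(Z_{k+1},Z^*)\ge\gamma(1-\gamma)\bigl(\gamma^k/5\bigr)^{1/p}.$$

The order $\gamma^{k/p}$ in Proposition 1 is therefore optimal. Letting $p\to\infty$ shows that Theorem 1 cannot be extended to $\bar d_\infty$. The example also works with counting measure: adding $\gamma\log 2/(1-\gamma)$ to $Z_0$ then translates every $Z_k$, and $Z^*$, by that same constant.

## 5 Conclusions, Discussion and Future Works

Once the softmax policies converge, the return distributions converge because two agents can share a long initial stretch of their trajectories.

The proof also applies to the operator of Jhaveri et al. (2025). There, $\nu$ is a state-dependent probability measure $\nu_s$, and $\log\pi(a\mid s)$ in the return is replaced by its mean $h_\pi(s)=\int\pi\log\pi\,d\nu_s$. Lemma 1 is unchanged. We have $|h_\pi|\le\|\log\pi\|_\infty$, and Lemma 1 gives
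$$|h_{\pi_k}-h_{\pi^*}|\le(1+2\|\log\pi^*\|_\infty)\,\varepsilon_k .$$
Only the constant in the first term of (9) below changes.

Like the original theorem, our results concern exact updates. Quantile projections and sampling errors would require further arguments. We also leave open whether the factor $k$ is necessary when $p=1$.

## Appendix A: Proofs

Sections A.1 and A.2 contain the entire proof of the convergence theorem.

### A.1 Lemma 1

*Proof.* Take expectations in (3). By (1), $Q_k-\alpha\log\pi_k=V_{Q_k}$, so $Q_{k+1}=\mathcal T_S^*Q_k$. Hence $\|Q_k-Q^*\|_\infty\le\gamma^k\|Q_0-Q^*\|_\infty$. By (1) and (2),
$$\alpha\|\log\pi_k-\log\pi^*\|_\infty\le2\|Q_k-Q^*\|_\infty\le\alpha\varepsilon_k .$$
Thus $\pi_k-e^{-\varepsilon_k}\pi^*$ is nonnegative and has mass $1-e^{-\varepsilon_k}$ at every state. Normalizing it gives $\rho_k$. If $\varepsilon_k=0$, take $\rho_k=\pi^*$. ∎

### A.2 Theorem 1

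*Proof.* Fix $k\ge1$ and $(s_0,a_0)$. Applying (3) successively to $Z_k,Z_{k-1},\dots,Z_1$ gives
$$Z_k(s_0,a_0)\overset{D}{=}\sum_{t=0}^k\gamma^t x_t,\qquad x_0=R_0,\qquad x_t=R_t-\alpha\log\pi_{k-t}(a_t\mid s_t)\quad(1\le t\le k). \tag{7}$$
Here the countdown agent plays $a_t\sim\pi_{k-t}(\cdot\mid s_t)$. The MDP supplies $(R_t,s_{t+1})$ for $t<k$, and the last reward $R_k$ is drawn from $Z_0(s_k,a_k)$. Put $x_t=0$ for $t>k$.

Run this agent alongside the optimal agent of (4). At each time $t=1,\dots,k$, before the actions are chosen, toss a fresh coin with heads probability $e^{-\varepsilon_{k-t}}$. The optimal agent ignores the coins. The countdown agent uses them as follows.

- While only heads have appeared, it copies the optimal agent's action, reward and next state, except that it always draws $R_k$ itself.
- At the first tail, it draws its action from $\rho_{k-t}(\cdot\mid s_t)$. It then continues its countdown with independent randomness.

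By (5), its action at time $t$ has law $\pi_{k-t}(\cdot\mid s_t)$ given the history before the toss. Both agents therefore have the required laws.

Let $D_t$ be the event that a tail has appeared by time $t$. Since $1-e^{-\varepsilon}\le\varepsilon$, the union bound gives $\Pr(D_t)\le\sum_{i=1}^t\varepsilon_{k-i}$.

Condition on everything drawn before the rewards at time $t$. This determines $D_t$. By (6) and Lemma 1, each of $x_t$ and $x_t^*$ has conditional $L^p$ norm at most $M$. Hence, for all $t$,
$$\|x_t-x_t^*\|_p\le2M,\qquad \|(x_t-x_t^*)\mathbf 1_{D_t}\|_p\le2M\Pr(D_t)^{1/p}. \tag{8}$$
If $t<k$ and $D_t$ does not occur, the agents share their state, action and reward, so $|x_t-x_t^*|\le\alpha\varepsilon_{k-t}$ by Lemma 1. Therefore
$$\|x_t-x_t^*\|_p\le\alpha\varepsilon_{k-t}+2M\Bigl(\sum_{i=1}^t\varepsilon_{k-i}\Bigr)^{1/p}\qquad(t<k). \tag{9}$$

By the definition of $d_p$ and Minkowski's inequality,
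$$\bar d_p(Z_k,Z^*)\le\sum_{t\ge0}\gamma^t\sup_{s_0,a_0}\|x_t-x_t^*\|_p . \tag{10}$$
The $t$-th term is at most $2M\gamma^t$ by (8), and it tends to $0$ as $k\to\infty$ by (9). The sum tends to $0$ by dominated convergence. ∎

### A.3 Proposition 1

*Proof.* For $t<k$ we have $\alpha\varepsilon_{k-t}\le M\gamma^{(k-t)/p}$ and $\sum_{i=1}^t\varepsilon_{k-i}\le\varepsilon_0\gamma^{k-t}/(1-\gamma)$. So (8) and (9) give
$$\|x_t-x_t^*\|_p\le K\min\{1,\gamma^{(k-t)/p}\}\qquad\text{for all }t\ge0 .$$
Insert this into (10). For $p>1$, the sum is at most $K\gamma^{k/p}\sum_{t\ge0}\gamma^{t(1-1/p)}$. For $p=1$, each of the first $k$ terms is at most $K\gamma^k$, and the rest total at most $K\gamma^k/(1-\gamma)$. ∎

### A.4 Proposition 2

*Proof.* All mean rewards vanish, so $Q^*=0$ and $\pi^*$ is uniform, with density $1$. Thus $Z^*(u,\cdot)$ has the law of $\gamma a\sigma$ with $a$ uniform. It equals $0$ with probability $1/2$.

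At each absorbing state the two actions have equal values, so $\pi_k$ is uniform there and $Z_k(w_a,\cdot)=a\gamma^k$. For $k\ge1$, it follows that $Z_k(v,a)=a(\sigma+\gamma^k)$ and $0\le V_{Q_k}(v)\le\gamma$. By (1) and (3),
$$Z_{k+1}(u,\cdot)\overset{D}{=}\gamma\bigl(a\sigma+V_{Q_k}(v)\bigr),\qquad \Pr(a=1)=\frac12+\frac12\tanh\frac{\gamma^k}{2}\ge\frac12+\frac{\gamma^k}{5}.$$
The last inequality uses concavity of $\tanh$ on $[0,1/2]$ and $\tanh(1/2)>2/5$.

When $a=1$, this return has absolute value at least $\gamma(1-\gamma)$. In any coupling, the events $\{|Z_{k+1}(u,\cdot)|\ge\gamma(1-\gamma)\}$ and $\{Z^*(u,\cdot)=0\}$ therefore occur together with probability at least $\gamma^k/5$. This gives the stated lower bound. ∎
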